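# Optimal separating halfspaces at the cost of halving hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two datasets with $n$ points in all are to be separated by a halfspace of $\mathbb R^d$, so that the misclassified points have least total distance to its boundary. Plastria and Carrizosa showed that some optimal boundary contains $d$ affinely independent data points when a single norm is used, and $d-1$ such points when each dataset has its own gauge. This leaves of the order of $n^d$ candidates, which in the second case are one-parameter families.

Our main result reduces this number by a power of $n$ for every pair of gauges, with no assumption of smoothness or general position. Up to a factor $n^\varepsilon$, a sufficient list of candidates is computed in deterministic time $n$ in the plane, below $n^{5/2}$ in dimension three, and $n^{d-1/d}$ in general. Such bounds were within reach of known methods for a single norm, where the candidates lie on one level of an arrangement. For two gauges they do not.

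For a single norm, known through its values, we prove that the best exponent of any algorithm is exactly the growth exponent of the number of halving hyperplanes. In particular the planar exponent above is optimal. For random samples from overlapping populations the expected exponent drops to at most $d-\frac12-\frac1{2d}$.

**Keywords.** separating halfspace, gauge distance, halving hyperplane, cutting, discriminant analysis.

## 1 Separating halfspaces and halving hyperplanes

Fix $d\ge2$ and two gauges $\gamma_A,\gamma_B$ on $\mathbb R^d$, with duals $\gamma_A^\circ,\gamma_B^\circ$. Let $A,B\subset\mathbb R^d$ be nonempty finite datasets and $n=|A|+|B|$. A halfspace is a pair $\sigma=(u,\beta)$ with $u\neq0$. It misclassifies the points of
$$A^m_\sigma=\{a\in A\mid\langle u;a\rangle>\beta\},\qquad B^m_\sigma=\{b\in B\mid\langle u;b\rangle<\beta\}.$$
The points of $A$ and $B$ on its boundary form the sets $A^n_\sigma$ and $B^n_\sigma$. With $p(u)=\gamma_A^\circ(-u)$ and $q(u)=\gamma_B^\circ(u)$, the total distance to be minimised is, see [12, 15],
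$$f(\sigma)=\sum_{a\in A^m_\sigma}\frac{\langle u;a\rangle-\beta}{p(u)}+\sum_{b\in B^m_\sigma}\frac{\beta-\langle u;b\rangle}{q(u)} .$$
Put $\rho=p/q$, and define the *imbalance* of $\sigma$ as
$$D(\sigma)=|A^m_\sigma|-\rho(u)\,|B^m_\sigma| .$$
Our starting point consists of Theorems 4, 5 and 10 of Plastria and Carrizosa [15], see also [5].

**Theorem 1 ([15])** *Every optimal halfspace satisfies*
$$-|A^n_\sigma|\le D(\sigma)\le\rho(u)\,|B^n_\sigma| .\tag{1}$$
*If $\dim(\operatorname{conv}A\cap\operatorname{conv}B)=d$, the boundary of some optimal halfspace contains $d-1$ affinely independent data points. If moreover $\gamma_A=\gamma_B$ is a norm, $d-1$ may be replaced by $d$.*

For a norm, an $O(n^{d+1})$ algorithm is deduced in [15]. In that case $\rho\equiv1$, and (1) says that, apart from boundary points, exactly $|B|$ data points satisfy $\langle u;\cdot\rangle>\beta$. The optimum thus lies on one level of the dual arrangement, as exploited by Aronov et al. [2] for the euclidean norm. Chan, Cheng and Zheng [6, Section 5] construct a level in any dimension by pruning Chazelle's hierarchical cuttings [7]. These two papers are the closest earlier work, and our procedure is an adaptation of the one in [6].

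For two gauges the corresponding number of points is about $|B|+(\rho(u)-1)|B^m_\sigma|$, which is not confined to a bounded number of levels. We know of no published method for this case that improves by a power of $n$ on inspecting all $O(n^d)$ edges of the arrangement.

We count arithmetic operations and comparisons of real numbers, and evaluations of the gauges and their duals, at unit cost. Our bounds are expressed through two exponents.

Consider at most $N$ points of $\mathbb R^d$ in general position. An *$i$-facet* consists of $d$ of the points together with an open side of their hyperplane containing exactly $i$ points. The hyperplane is *halving* if both sides contain equally many. Let $h(N)$ be the largest possible number of halving hyperplanes. Let $e(N,t)$ be the largest possible total number of $i$-facets when $i$ ranges over at most $t$ consecutive integers.

It is well known that $2h(N)\le e(N,1)\le2h(2N)$. For the second inequality, a generic direction or its opposite points to the smaller side of at least half of the $i$-facets. These become halving when the right number of points is added far away in that direction. Define
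$$\alpha_d=\inf\{\alpha\mid h(N)=O(N^\alpha)\},$$
$$\bar\alpha_d=\inf\{\alpha\le d\mid e(N,t)=O(N^\alpha t^{d-\alpha})\text{ for }N,t\ge1\}.$$
Averaging over $i$ gives $d-1\le\alpha_d\le\bar\alpha_d$. It is conjectured that $\alpha_d=d-1$, see e.g. [13, Chapter 11].

**Lemma 2** *We have $\bar\alpha_d\le2\alpha_d-d+1$. Furthermore $\bar\alpha_2=1$, $\bar\alpha_3<5/2$ and $\bar\alpha_d\le d-1/d$.*

**Proof.** The first claim is a standard sampling argument. Take $\alpha>\alpha_d$ and put $\alpha'=2\alpha-d+1$. We may assume $\alpha'\le d$ and $t\le N$. For $t\le\sqrt N$ we have $e(N,t)=O(tN^\alpha)$ and $tN^\alpha\le N^{\alpha'}t^{d-\alpha'}$.

For $t>\sqrt N$ put $s=N/t$, and keep each point independently with probability $\pi=s/t$. Suppose the $d$ points of a given $i$-facet are kept. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ the sample has at most $d+4s^2$ points and the number kept on the chosen side is within $2s$ of $\pi i$. The values $\pi i$ lie in an interval of length $s$. Hence
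$$\tfrac12\pi^de(N,t)\le(5s+1)\,e(d+4s^2,1)=O(s^{2\alpha+1}),$$
which gives $e(N,t)=O(t^ds^{\alpha'})$, as required.

Gu [10] proves $h(N)\le N^{1+o(1)}$ in the plane, so $\bar\alpha_2=1$. For $d=3$, Theorem 1.2 of [4] gives $e(N,t)=O(N^{5/2-\delta}t^{1/2+\delta})$ for some $\delta>0$.

Finally let $d\ge3$. By [3, Theorem 1.1], among any $M$ full-dimensional simplices spanned by $N$ points in general position in $\mathbb R^{d-1}$, some $\Omega(M^d/N^{d(d-1)})$ share an interior point. By Lovász's lemma, see [13, 17], a generic line of $\mathbb R^d$ meets $O(N^{d-1})$ of the simplices spanned by $i$-facets, for each $i$. Projecting generically to $\mathbb R^{d-1}$ therefore yields $e(N,t)^d=O(tN^{d^2-1})$. $\square$

The recent preprints [3, 4, 10] serve only to supply these numerical values. The refereed literature already gives $\bar\alpha_2\le4/3$ [8], $\bar\alpha_3\le5/2$ [6, Lemma 5.1], and $\bar\alpha_d<d$ by the last argument with [1] in place of [3].

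## 2 Searching the nearly balanced halfspaces

Scale $\sigma$ so that $\|u\|_\infty=1$, and treat the $2d$ facets of this cube one at a time. On one facet $u=u(x)$ is given by its free coordinates $x\in[-1,1]^{d-1}$, and a halfspace becomes a point $z=(x,\beta)\in\mathbb R^d$. By (1) we need only search the *box* in which also $|\beta|\le1+\max_{c\in A\cup B}\|c\|_1$.

On each facet $p$ and $q$ are positive and Lipschitz. So there is a constant $\Lambda\ge1$, depending only on the gauges, with
$$1/\Lambda\le\rho(z)\le\Lambda,\qquad|\rho(z)-\rho(z')|\le\Lambda\|x-x'\|_\infty .\tag{2}$$

Let $\mathcal H$ be the family, with repetitions, consisting of

- the *data hyperplanes* $\beta=\langle u(x);c\rangle$, one for each data point $c$;
- the *grid hyperplanes* $x_i=l/(Kn)$, for $1\le i<d$ and integers $|l|\le Kn$.

Here $K\ge2$ is an integer constant chosen in Section 4, so $|\mathcal H|=O(n)$.

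A *cell* is a relatively open simplex of any dimension, and it is *full* if it has dimension $d$. A hyperplane *crosses* a cell if it meets the cell without containing it. A *basis* is a set of $d$ members of a family of hyperplanes with linearly independent normals, and their common point is its *apex*.

The next lemma is the basic step of Chazelle [7]. Since the data may be degenerate, we explain why general position is not needed.

**Lemma 3** *There is a constant $C\ge1$, depending only on $d$, with the following property. Fix an integer $r\ge2$ and put $C_1=C(\log_2r)^d$. Let $G$ be a family of at most $m$ hyperplanes crossing a cell $\Delta$. Let $X$ be the number of bases of $G$ with apex in $\Delta$ if $\Delta$ is full, and $X=0$ otherwise. In time $O(m)$ one can cover $\Delta$ by at most*
$$C_1\bigl(r^{d-1}+X(r/m)^d\bigr)$$
*cells contained in $\Delta$, each crossed by at most $m/r$ members of $G$, the full ones being pairwise disjoint.*

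**Proof.** Let $\Delta$ be full. Adding hyperplanes far from $\Delta$, we may assume $|G|=m$. In general position, [7] divides the closure of $\Delta$ into $d$-simplices with the stated bounds on time, number and crossings of interiors.

In general, apply this construction after a symbolic perturbation [9] by successively smaller infinitesimals. First shrink $\Delta$, then shift the constant terms of the equations, and then their other coefficients. A basis with apex outside the open set $\Delta$ gives no vertex in the shrunken simplex. Nor do $d$ hyperplanes with dependent normals, since some combination of their equations now has a constant term dominating all other terms. So at most $X$ vertices occur.

Now let the infinitesimals tend to zero. The nondegenerate limit simplices cover the closure of $\Delta$ and have disjoint interiors. A hyperplane crossing a relatively open face of one of them strictly separates two of its vertices, and therefore did so before the limit. Take all relatively open faces lying in $\Delta$.

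If $1\le\dim\Delta=d'<d$, argue in the affine hull of $\Delta$, where there are at most $m^{d'}$ bases. A point is covered by itself. $\square$

**Lemma 4** *Let $z,z'$ lie in a cell of the box crossed by at most $m$ members of $\mathcal H$, where $m\ge1$ is an integer. Then*
$$n|\rho(z)-\rho(z')|\le2\Lambda m/K,\qquad|D(z)-D(z')|\le2\Lambda m .$$

**Proof.** At most $m$ grid hyperplanes separate $z$ from $z'$, so $\|x-x'\|_\infty\le(m+1)/(Kn)$. Now (2) gives the first inequality. At most $m$ data points are classified differently at $z$ and $z'$. Hence $|D(z)-D(z')|\le\Lambda m+n|\rho(z)-\rho(z')|$. $\square$

We can now describe the procedure. Given $\varepsilon>0$, fix $r$ so large that $2C_1\le r^\varepsilon$. Let $r^J$ be the least power of $r$ with $r^J\ge|\mathcal H|$, and put $m_j=r^{J-j}$. The cells of depth $0$ are the relatively open faces of a triangulation of the box of constant size. A cell of depth $j\le J$ will be crossed by at most $m_j$ members of $\mathcal H$, and is treated as follows.

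1. If it is full and $|D|>3\Lambda m_j$ at its centroid, it is *discarded*.
2. Otherwise it is *retained*, and Lemma 3 with $m=m_j$ supplies its children, of depth $j+1$.

With each cell we store

- the hyperplanes crossing it;
- for each dataset, the number and the vector sum of the points misclassified throughout the cell;
- a maximal affinely independent set among the data points whose hyperplanes contain the cell.

The test, and the computation of these items for all children, take time $O(m_j)$. Cells of depth $J+1$ are crossed by no member of $\mathcal H$. We report the closure of such a cell if its independent set has at least $d-1$ points.

Each reported set is an *arc*. By this we mean a closed segment of halfspaces, possibly a single one, whose boundaries contain the same $d-1$ affinely independent data points, and on which
$$f(\sigma)=\frac{g_A(\sigma)}{p(u)}+\frac{g_B(\sigma)}{q(u)}\tag{3}$$
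for two known linear forms $g_A,g_B$. Indeed the stored sums give (3) on the cell, and continuity extends it to the closure.

Let $N_j$ be the number of cells of depth $j$. Let $X_j$ be the number of bases of $\mathcal H$ with apex in a retained full cell of depth $j$. Full cells of equal depth are disjoint, so
$$N_{j+1}\le C_1\bigl(r^{d-1}N_j+r^dX_j/m_j^d\bigr).\tag{4}$$
By Lemma 4, at depth $j$ we have
$$|D|>\Lambda m_j\ \text{ on discarded cells},\qquad|D|\le5\Lambda m_j\ \text{ on retained full cells}.\tag{5}$$

**Lemma 5** *Every optimal halfspace through $d-1$ affinely independent data points lies on a reported arc, and every one through $d$ such points is reported by itself. The running time and the number of arcs are*
$$O\Bigl(\sum_{j\le J}N_jm_j\Bigr)=O\Bigl(n^\varepsilon\bigl(n^{d-1}+\max_{j\le J}X_j/m_j\bigr)\Bigr).$$

**Proof.** Every hyperplane through a point of a full cell crosses that cell. So by (1) an optimal $z$ in a full cell of depth $j$ has $|D(z)|\le\Lambda m_j$, and by (5) the cell is retained. Thus $z$ lies in a cell of depth $J+1$. That cell is contained in all data hyperplanes through $z$, which proves the first sentence.

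The first time bound is clear from the description. For the second, put $Y_j=N_jm_j^{d-1}$ and $Y=\max\{Y_0,\ r\max_jX_j/m_j\}$. By (4), $Y_{j+1}\le C_1(Y_j+Y)$, whence $Y_j\le(2C_1)^jY\le r^{j\varepsilon}Y$. It remains to note that $N_jm_j\le Y_j$, $Y_0=O(n^{d-1})$ and $r^J=O(n)$. $\square$

Run depth first, the procedure needs only $O(n)$ working storage.

## 3 A single norm

Let $\gamma_A=\gamma_B=\nu$ be a norm. Since $\rho\equiv1$, we may take $\Lambda=1$ and omit the grid, and Lemmas 4 and 5 remain valid.

For data in general position, the numerical bounds in the next theorem also follow by combining [6] with Theorem 1 and Lemma 2, and we do not claim them as new. We need the form with the exponent $\alpha_d$ of one level, because that is the form which has a converse.

**Theorem 6** *Let $\dim(\operatorname{conv}A\cap\operatorname{conv}B)=d$. For every $\varepsilon>0$, a $\nu$-optimal halfspace can be found in time $O(n^{\alpha_d+\varepsilon})$, with a constant independent of $\nu$.*

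**Proof.** A basis counted in $X_j$ consists of $d$ affinely independent data points on the boundary of a halfspace $\sigma$. This boundary contains at most $m_j$ data points, and $|D(\sigma)|\le5m_j$. The number of data points with $\langle u;\cdot\rangle>\beta$ is $|B|+D(\sigma)-|B^n_\sigma|$.

Move the data slightly into general position. Each such basis becomes an $i$-facet with $i$ within $6m_j$ of $|B|$. Therefore $X_j\le13m_j\,e(n,1)$, and Lemma 5 gives the time bound, $\varepsilon$ being arbitrary. By Theorem 1 it suffices to evaluate (3) at the reported halfspaces through $d$ points. $\square$

**Theorem 7** *Consider an algorithm, possibly randomised, that knows the norm only through values of $\nu$ and $\nu^\circ$. Suppose that for every norm and all datasets as in Theorem 6 with at most $n$ points, it asks for at most $T(n)$ values and returns an optimal halfspace with probability at least $2/3$. Then*
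$$T(2N)\ge\tfrac23h(N)-1 .$$

**Proof.** Let $P$ have at most $N$ points and $E=h(N)$ halving hyperplanes $H_1,\dots,H_E$. We may assume $E\ge2$, so $P$ spans $\mathbb R^d$ affinely. Take $A=B=P$. Then
$$\min_\beta f(u,\beta)=\frac{\varphi(u)}{\nu^\circ(u)},\qquad\text{where }\varphi(u)=\min_\beta\sum_{c\in P}|\langle u;c\rangle-\beta| .$$
The function $\varphi$ is a norm whose unit ball $\Pi$ is a polytope.

Let $u_i$ be a normal of $H_i$ with $\varphi(u_i)=1$. Distinct halving hyperplanes are not parallel, so the pairs $\pm u_i$ are distinct. For fixed $i$, let $s_c\in\{-1,0,1\}$ indicate the side of $H_i$ on which $c$ lies, and put $y_i=\sum_cs_cc$. Since $\sum_cs_c=0$, we have for all $u,\beta$
$$\sum_{c\in P}|\langle u;c\rangle-\beta|\ \ge\ |\langle u;y_i\rangle|+\sum_{c\in P\cap H_i}|\langle u;c\rangle-\beta| ,$$
with equality when $(u,\beta)$ defines $H_i$. Hence $\varphi(u)\ge|\langle u;y_i\rangle|$, with equality exactly for $u\in\mathbb Ru_i$.

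By compactness we may choose $\eta>0$ so small that the sets
$$U_i=\{u\mid\varphi(u)=1,\ (1+\eta)|\langle u;y_i\rangle|>1\}$$
are pairwise disjoint, and $U_i$ contains no vertex of $\Pi$ other than $\pm u_i$. Define norms by
$$\nu_0^\circ=\varphi,\qquad\nu_i^\circ(u)=\max\{\varphi(u),\,(1+\eta)|\langle u;y_i\rangle|\}\quad(1\le i\le E).$$
For $\nu_i$ the optimal value is $1/(1+\eta)$, and it is attained only with $u\in\mathbb Ru_i$. So no halfspace is optimal for two of $\nu_1,\dots,\nu_E$.

We claim that each requested value differs from that for $\nu_0$ for at most one $i$. For the duals this is the disjointness of the $U_i$. For the norms themselves, given $y$, choose a vertex $v$ of $\Pi$ with $\nu_0(y)=\langle v;y\rangle$. Unless $v=\pm u_i$ we have $\nu_i^\circ(v)=1$, and so $\nu_i(y)\ge\nu_0(y)$. The reverse inequality follows from $\nu_i^\circ\ge\nu_0^\circ$.

We finish as for unordered search. Fix the random choices and run the algorithm on $\nu_0$. All but $T(2N)$ of the $\nu_i$ lead to the same run, whose output is correct for at most one of them. For uniformly random $i$, the success probability is thus at most $(T(2N)+1)/E$. $\square$

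Hence $\alpha_d$ is precisely the infimum of the exponents of algorithms valid for all norms. By Tóth's bound $h(N)\ge N^{d-1}e^{\Omega(\sqrt{\log N})}$ [16], none of them runs in time $n^{d-1}(\log n)^{O(1)}$. Theorem 7 says nothing about algorithms designed for one particular norm, such as the euclidean one.

## 4 Two gauges

We return to arbitrary gauges and reinstate the grid. Inside a cell, the grid allows us to treat $\rho$ as constant for many further rounds of the procedure. The imbalance then becomes a weighted level, in which the grid hyperplanes have weight zero. The next lemma shows that neither the weights nor the grid raise the exponent. It uses the familiar device of replacing a weight by several copies.

**Lemma 8** *Let $\bar\alpha_d<\alpha\le d$. Let $G$ be a family of at most $m$ data and grid hyperplanes, each data hyperplane having a weight in $[1/\Lambda,\Lambda]$. Let $L(z)$ be the total weight of the data hyperplanes of $G$ passing strictly above $z$. For $t\ge1$ and $\omega\in\mathbb R$, consider the bases whose apex $z$ lies on at most $t$ members of $G$ and satisfies $|L(z)-\omega|\le8\Lambda t$. Their number is at most $C_2m^\alpha t^{d-\alpha}$, where $C_2$ depends only on $d$, $\alpha$ and $\Lambda$.*

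**Proof.** Replace a data hyperplane of weight $w$ by $\lceil mw\rceil$ copies. Replace a grid hyperplane $x_i=\xi$ by $m$ copies of each of the two hyperplanes $x_i-\xi=\pm\eta\beta$, with $\eta>0$ small. Then move all copies into general position by a much smaller amount. Every member of $G$ has between $m/\Lambda$ and $2\Lambda m$ copies, and all copies are graphs of affine functions of $x$.

Let $X$ be the number of bases in question, and consider one of them, with apex $z$. Any choice of one copy of each of its members meets in a point $z'$ close to $z$. We count the copies passing strictly above $z'$.

- The data hyperplanes avoiding $z$ contribute between $mL(z)$ and $mL(z)+m$ in total.
- Each grid hyperplane avoiding $z$ contributes exactly $m$. Indeed, near $z$ the heights $\pm(x_i-\xi)/\eta$ are very large and of opposite signs.
- The members through $z$ contribute at most $2\Lambda mt$ in total.

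If $G$ has $v$ grid hyperplanes, the count is therefore within $12\Lambda mt$ of $m(\omega+v)$.

Associate with the graph $\beta=\langle x;a\rangle+b$ the point $(a,b)\in\mathbb R^d$. A vertex with $i$ graphs above it becomes an $i$-facet of these points. Different bases give different sets of copies, so
$$X\,(m/\Lambda)^d\le e(2\Lambda m^2,\,25\Lambda mt)=O\bigl(m^{2\alpha}(mt)^{d-\alpha}\bigr).$$
Dividing by $m^d$ proves the lemma. $\square$

This brings us to the main result.

**Theorem 9** *Let $\gamma_A,\gamma_B$ be any gauges and $\varepsilon>0$. For datasets with $\dim(\operatorname{conv}A\cap\operatorname{conv}B)=d$, one can compute in deterministic time $O(n^{\bar\alpha_d+\varepsilon})$ a list of $O(n^{\bar\alpha_d+\varepsilon})$ arcs, one of which contains an optimal separating halfspace. The constants depend on the gauges only through $\Lambda$.*

**Proof.** By Theorem 1 and Lemma 5, the procedure reports an arc containing an optimum. Fix $\alpha\in(\bar\alpha_d,d]$ and put $\lambda=r^{\alpha+\varepsilon}$. Choose an integer $k\ge1$ with $r^{k\varepsilon}\ge rC_2$, and take $K=r^k$. This is legitimate because neither $r$ nor $C_2$ depends on $K$. We show that
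$$N_j=O(\lambda^j).\tag{6}$$

Let $k\le j\le J$. Every full cell of depth $j$ has a full ancestor $\Delta$ of depth $j-k$. The family $G$ of hyperplanes crossing $\Delta$ has at most $Km_j$ members. Let $\rho_0$ be the value of $\rho$ at the centroid of $\Delta$. Give weight $1$ to the members of $G$ coming from $A$, and weight $\rho_0$ to those coming from $B$.

A point of $A$ is misclassified at $z$ when its hyperplane passes strictly above $z$, and a point of $B$ when its hyperplane passes strictly below. Hyperplanes outside $G$ miss $\Delta$. So there is a constant $\omega$ with
$$|A^m_z|-\rho_0|B^m_z|=L(z)-\omega+\rho_0|B^n_z|\qquad\text{for all }z\in\Delta .$$
By Lemma 4 with $m=Km_j$, the left side differs from $D(z)$ by at most $2\Lambda m_j$.

Now let $z\in\Delta$ be the apex of a basis counted in $X_j$. At most $m_j$ members of $\mathcal H$ pass through $z$, all of them in $G$, and $|D(z)|\le5\Lambda m_j$ by (5). Therefore
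$$|L(z)-\omega|\le5\Lambda m_j+2\Lambda m_j+\Lambda m_j=8\Lambda m_j .$$
Lemma 8 with $t=m_j$, summed over all $\Delta$, gives
$$X_j\le C_2K^\alpha m_j^d\,N_{j-k}.$$

Our choices ensure $C_1r^{d-1}\le\lambda/2$, since $\alpha\ge d-1$, and also $rC_2K^\alpha\le\lambda^k$. So (4) becomes
$$N_{j+1}\le\frac\lambda2\bigl(N_j+\lambda^kN_{j-k}\bigr).$$
No cell has more than $2C_1r^d$ children, so $N_0,\dots,N_k$ are bounded independently of $n$. Thus (6) follows by induction.

Since $\lambda>r$, the running time is $O(\sum_j\lambda^jr^{J-j})=O(\lambda^J)=O(n^{\alpha+\varepsilon})$. As $\alpha-\bar\alpha_d$ and $\varepsilon$ may be taken arbitrarily small, the theorem follows. $\square$

What remains on each arc is to minimise (3), a function of one variable whose description does not grow with $n$. For fixed semialgebraic gauges this takes constant time, under the usual convention that roots of polynomials of bounded degree are available. For instance, with a different ellipsoidal norm for each dataset, the planar problem is solved exactly in time $O(n^{1+\varepsilon})$. For other gauges, one univariate minimisation per arc must be added to the bound.

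For a single norm, (3) is quasiconcave on an arc and is minimised at an endpoint. Theorem 7 therefore also applies to the task of listing arcs. By Lemma 2 the best exponent for that task lies between $\alpha_d$ and $2\alpha_d-d+1$. It equals $1$ in the plane, and it equals $d-1$ if and only if $\alpha_d=d-1$.

Theorem 9 also holds when the data points carry real weights $w_c$ from a fixed compact interval of $(0,\infty)$. Theorem 1 is then available from [5]. Replace cardinalities by total weights in $D$ and (1), and choose $\Lambda$ so that (2) holds for each $w_a$ and each $w_b\rho$. The proof is unchanged, with weights $w_a$ and $w_b\rho_0$ in Lemma 8.

In the next section we need the following by-product of (6). Write $\theta=\alpha+\varepsilon$, where $\alpha$ and $\varepsilon$ are chosen so that $\theta\le d$.

**Corollary 10** *For $t\ge1$, the number of bases of $\mathcal H$ whose apex lies in the box, lies on at most $t$ members of $\mathcal H$, and has $|D|\le t$, is $O(n^\theta t^{d-\theta})$.*

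**Proof.** This is trivial for $t>m_0$. Otherwise choose $j\le J$ with $t\le m_j<rt$. By (5), such an apex lies in a cell of depth $j$. Every hyperplane through the apex crosses or contains that cell. At most $m_j$ hyperplanes cross it and at most $t$ contain it. So there are at most $N_j(2m_j)^d$ such bases, and $N_j=O((n/t)^\theta)$ by (6). $\square$

## 5 Random datasets

In discriminant analysis the datasets are usually samples, and sampling noise spreads the imbalance over a range of order $\sqrt n$. Leroux and Rademacher [11, Theorem 1.2], following Bárány and Steiger, use this effect to bound the expected number of halving hyperplanes by $O(n^{d-1/2})$. Combining their idea with Corollary 10 halves the distance from our exponent to $d-1$.

**Theorem 11** *Let the $n$ data points, together with their labels $A$ or $B$, be independent and identically distributed. Suppose that every hyperplane has probability zero, and that every halfspace misclassifies a random point with probability at least $\pi_0>0$. Then, for any gauges and any $\varepsilon>0$, the list of Theorem 9 can be computed in expected time*
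$$O\bigl(n^{(d-1+\bar\alpha_d)/2+\varepsilon}\bigr).$$
*The constant depends on the distribution only through $\pi_0$.*

**Proof.** Take $n$ large and put $T=\sqrt n\log n$. Let $W(t)$ be the number of bases whose apex lies in the box and has $|D|\le t$. Every basis includes a data hyperplane, so its apex lies in the box exactly when $x\in[-1,1]^{d-1}$.

Almost surely no point lies on $2d$ members of $\mathcal H$. Since $\theta\ge d-1$, Corollary 10 gives
$$W(t)=O\bigl(t\,n^{(d-1+\theta)/2}\bigr)\qquad\text{for }t\ge T.\tag{7}$$

Now let $1\le t\le T$. Fix $d$ indices of members of $\mathcal H$, condition on the data points among them, and suppose they form a basis with apex $z$ in the box. Then $D(z)$ is a sum of at least $n-d$ independent variables with values in $\{1,0,-\rho(z)\}$. Each is nonzero with probability at least $\pi_0$. Each is also zero with probability at least $\pi_0$, by the hypothesis applied to the opposite halfspace.

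An interval of length $1/(2\Lambda)$ therefore carries probability at most $1-\pi_0$ for each summand. By the Kolmogorov–Rogozin inequality [14, Chapter III], it carries probability $O((\pi_0n)^{-1/2})$ for the sum. Hence $\Pr(|D(z)|\le t)=O(t/\sqrt n)$.

By Hoeffding's inequality, $D(z)$ differs from its mean by more than $T$ with probability at most $n^{-d}$. If the mean exceeds $2T$ in absolute value, then $\Pr(|D(z)|\le t)\le n^{-d}$. Otherwise $\Pr(|D(z)|\le3T)\ge1/2$. In both cases
$$\Pr(|D(z)|\le t)\le n^{-d}+O(t/\sqrt n)\,\Pr(|D(z)|\le3T).$$
Remove the conditioning, sum over the $O(n^d)$ sets of indices, and apply (7) at $3T$. This yields
$$\mathbb E\,W(t)=O\bigl(t\,n^{(d-1+\theta)/2}\log n\bigr),$$
and by (7) the same bound holds for all $t\ge1$.

By (5) we have $X_j\le W(5\Lambda m_j)$, and there are $O(\log n)$ depths. Lemma 5 completes the proof, since $\theta$ may be taken arbitrarily close to $\bar\alpha_d$. $\square$

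With the values of Lemma 2, we obtain the following upper bounds on the exponent of $n$. They hold for every pair of gauges, each up to an arbitrarily small $\varepsilon$.

| Dimension | All edges of the arrangement | Any data (Theorem 9) | Random data (Theorem 11) |
|---|---|---|---|
| $2$ | $2$ | $1$ | $1$ |
| $3$ | $3$ | below $5/2$ | below $9/4$ |
| $d\ge4$ | $d$ | $d-\frac1d$ | $d-\frac12-\frac1{2d}$ |

## References

[1] ALON, N., BÁRÁNY, I., FÜREDI, Z., and KLEITMAN, D.J., Point Selections and Weak ε-Nets for Convex Hulls, *Combinatorics, Probability and Computing*, Vol. 1, pp. 189–200, 1992.

[2] ARONOV, B., GARIJO, D., NÚÑEZ-RODRÍGUEZ, Y., RAPPAPORT, D., SEARA, C., and URRUTIA, J., Minimizing the Error of Linear Separators on Linearly Inseparable Data, *Discrete Applied Mathematics*, Vol. 160, pp. 1441–1452, 2012.

[3] CAO, Y., QI, H., and WANG, H., The Sharp Exponent in the Second Selection Lemma, preprint, arXiv:2612.38618.

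[4] CAO, Y., QI, H., and WANG, H., An $O(nk^{3/2-\varepsilon})$ Bound for $k$-Sets in Three Dimensions, preprint, arXiv:2612.48367.

[5] CARRIZOSA, E., and PLASTRIA, F., Optimal Expected-Distance Separating Halfspace, *Mathematics of Operations Research*, Vol. 33, pp. 662–677, 2008.

[6] CHAN, T.M., CHENG, P., and ZHENG, D.W., An Optimal Algorithm for Higher-Order Voronoi Diagrams in the Plane: The Usefulness of Nondeterminism, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2024, arXiv:2310.15363.

[7] CHAZELLE, B., Cutting Hyperplanes for Divide-and-Conquer, *Discrete and Computational Geometry*, Vol. 9, pp. 145–158, 1993.

[8] DEY, T.K., Improved Bounds for Planar $k$-Sets and Related Problems, *Discrete and Computational Geometry*, Vol. 19, pp. 373–382, 1998.

[9] EDELSBRUNNER, H., and MÜCKE, E.P., Simulation of Simplicity, *ACM Transactions on Graphics*, Vol. 9, pp. 66–104, 1990.

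[10] GU, Q., Planar $k$-Sets and Halving Lines: The Exponent Is One, preprint, Hexagon 2612.02442v1, 2026.

[11] LEROUX, B., and RADEMACHER, L., Improved Bounds for the Expected Number of $k$-Sets, arXiv:2106.04782, 2021.

[12] MANGASARIAN, O.L., Arbitrary-Norm Separating Plane, *Operations Research Letters*, Vol. 24, pp. 15–23, 1999.

[13] MATOUŠEK, J., *Lectures on Discrete Geometry*, Springer, 2002.

[14] PETROV, V.V., *Sums of Independent Random Variables*, Springer, 1975.

[15] PLASTRIA, F., and CARRIZOSA, E., Optimal Distance Separating Halfspace, working paper, 2002.

[16] TÓTH, G., Point Sets with Many $k$-Sets, *Discrete and Computational Geometry*, Vol. 26, pp. 187–194, 2001.

[17] WELZL, E., Entering and Leaving $j$-Facets, *Discrete and Computational Geometry*, Vol. 25, pp. 351–364, 2001.
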